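# Dissipative Control of Linear Systems with Arbitrary Delay Measures: An Exact Krasovskiĭ Condition of A Priori Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Zheng, Wang and Xiao gave sufficient matrix inequalities for dissipative static state feedback of linear systems with finitely many pointwise delays and square-integrable distributed delays. We give inequalities of the same type that are necessary and sufficient for exponential stability with strict dissipativity. They apply to time-invariant retarded systems whose state, input and output delays are arbitrary known finite measures on $[-r,0]$. The supply rate is quadratic and concave in the output, and the feedthrough term must be strictly dissipative, which is a necessary condition.

Exactness holds at one explicit order. The functional needs at most $(\kappa+1)\lceil100\,nr\Omega\rceil$ kernel functions, where $n$ is the state dimension, $\kappa$ is the number of independent entries of the delay measures, and $\Omega$ is a norm bound involving the plant, the gain and the supply rate. This order does not grow with the number of delays, nor as the stability margin or the dissipation margin at finite frequencies tends to zero. The kernel functions depend on the closed loop through the roots of one polynomial. For bounded $\kappa$, and for a class of functionals containing both the earlier one and ours, we show that the order $nr\Omega$ is optimal up to a constant and that no fixed list of kernel functions is exact. The condition is linear for a given gain, while the joint synthesis problem remains nonconvex.

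## 1. Introduction and Review

A linear time-delay system (LTDS) of retarded type is described by matrix-valued measures on an interval $[-r,0]$ [1]. Their atoms are pointwise delays, their absolutely continuous parts are distributed delays, and they may also have singular parts. The dissipative state feedback control (DSFC) problem asks for a gain $K$ such that $u=Kx$ makes the system stable and dissipative. The related literature falls into five groups.

**Krasovskiĭ Functionals/Sufficient Conditions:** A Krasovskiĭ functional (KF) built from $d$ integral moments of the state leads to linear matrix inequalities (LMIs). Legendre moments were used in [2, 3], and exponential-polynomial moments in [4]. Feng, Zheng, Wang and Xiao [5] allow any weakly differentiable kernels by means of the Kronecker-Seuret decomposition (KSD). Their Theorem 1, which we improve here, is a sufficient bilinear condition for the DSFC problem with finitely many pointwise delays and $L^2$ distributed delays. Other sufficient conditions for multiple delays appear in [6–8].

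**Krasovskiĭ Functionals/Converse Results:** Bajodek, Seuret and Gouaisbaut [9] proved that the Legendre LMIs become feasible at a high enough order for every stable system with one pointwise delay. This is the closest converse result known to us. It concerns stability only, and its estimates involve the inverse of a matrix that becomes singular on the stability boundary.

**Delay Lyapunov Matrix/Time Domain:** For pointwise delays, finite necessary and sufficient stability tests can be built from the delay Lyapunov matrix [10], most recently with exponential test functions [11]. These tests do not address dissipativity.

**Measure Kernels/Time Domain:** The cumulative variation of a delay measure was used as an energy weight by Webb [12], and recently in [13] for passivity. We adopt this weight. The energies in those works contain no moment terms.

**Hamiltonian Spectra/Frequency Domain:** Frequency inequalities can be tested through Hamiltonian eigenvalues [14], also in the presence of delays [15]. Interpolation at these eigenvalues, called spectral zeros, is known to preserve passivity in finite-dimensional model reduction [16, 17]. We borrow the idea of interpolating there, and use it to select the kernels of a KF.

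We strengthen [5, Theorem 1] in three ways.

1. **Exactness at a bounded order.** Our inequalities are necessary and sufficient for exponential stability with strict dissipativity at an order computed from norms of the data (Theorem 1). Over a bounded set of gains, and above any fixed level $\gamma_0>\|D_2\|$, one finite-dimensional program therefore has the optimal $L^2$ gain as its exact value (Corollary 1).
2. **All delay measures.** Infinitely many pointwise delays, $L^1$ kernels and singular kernels are allowed. So are finitely parameterized controller delays together with input delays (Theorem 2), a combination left aside in [5, Remark 12].
3. **Optimality.** For bounded $\kappa$, the order is optimal up to a constant within a class of functionals containing both that of [5] and ours. In this class the kernels must depend on the system (Theorem 3).

Section 2 extends the KSD to measures, and Section 3 formulates the closed loop. Section 4 contains the main theorem, Section 5 treats controllers with delays, and Section 6 gives the lower bounds. The longer proofs are in the appendices.

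**Notation.** Let $\mathcal J=[-r,0]$, $x_t(\tau)=x(t+\tau)$ and $\mathrm j^2=-1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\mathfrak m}$ for the norm of $L^2(\mathfrak m)$. The set of real symmetric matrices is $\mathbb S^n$, $\mathsf{Sy}(X)=X+X^\top$, and $\oplus$ is the block-diagonal sum. The variation measure of $\mathsf M$ is $|\mathsf M|$, with total mass $\operatorname{Var}\mathsf M$. Integrals without limits are over $\mathcal J$. Real quadratic forms are extended to complex vectors as Hermitian forms, conjugate-linear in the first argument.

## 2. Motivating Example and the KSD for Measures

### 2.1. Motivating Example

Consider

$$\dot x(t)=A_0x(t)+A_1\int x(t+\tau)\,\mathrm d\mathfrak c(\tau)+\sum_{k\ge1}2^{-k}Bu(t-r/k),\tag{1}$$

where $\mathfrak c$ is the Cantor measure on $\mathcal J$. The functional of [5] uses separate variables between consecutive pointwise delays and requires Lebesgue densities elsewhere, so it covers neither delay term. However, (1) involves only three scalar measures. We will therefore decompose the kernels in $L^2(\mathfrak m)$ for a measure $\mathfrak m$ that dominates them.

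A second difficulty is present even for simple kernels. Near optimal performance, some sinusoidal trajectories dissipate almost no energy, and a storage functional has almost no freedom along them (Section 6). This suggests placing the corresponding exponentials in the kernels of the KF.

### 2.2. KSD for Matrix-Valued Measures

A *reference measure* for finite real matrix-valued Borel measures $\mathsf M_1,\dots,\mathsf M_k$ on $\mathcal J$ is a probability measure $\mathfrak m$ on $\mathcal J$ such that:

- $\mathfrak m(\{0\})>0$;
- $\mathrm d\tau=\lambda\,\mathrm d\mathfrak m$ for a function $\lambda$ with $0\le\lambda\le2r$;
- each $\mathsf M_i$ has a density in $L^2(\mathfrak m)$.

**Proposition 1.** *The measure*

$$\mathfrak m=\frac{\mathrm d\tau}{2r}+\frac1{2(k+1)}\Big(\delta_0+\sum_{i=1}^k\frac{|\mathsf M_i|}{\operatorname{Var}\mathsf M_i}\Big)\tag{2}$$

*is a reference measure, where a term with $\mathsf M_i=0$ is read as $\delta_0$. For any reference measure, let $\boldsymbol g\in L^2(\mathfrak m;\mathbb R^\kappa)$ list an orthonormal basis of the span of all entries of the densities. Then*

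$$\mathrm d\mathsf M_i=\widehat M_i(\boldsymbol g\otimes I)\,\mathrm d\mathfrak m\tag{3}$$

*for constant matrices $\widehat M_i$. For the measure (2), $\|\widehat M_i\|\le\sqrt{2(k+1)}\operatorname{Var}\mathsf M_i$.*

*Proof.* For (2), the density $\widetilde M_i$ satisfies $\|\widetilde M_i\|\le2(k+1)\operatorname{Var}\mathsf M_i$ almost everywhere and $\int\|\widetilde M_i\|\,\mathrm d\mathfrak m=\operatorname{Var}\mathsf M_i$. Expanding the entries in $\boldsymbol g$ gives (3). The norm bound follows from $\widehat M_i\widehat M_i^\top=\int\widetilde M_i\widetilde M_i^\top\mathrm d\mathfrak m$. ∎

### 2.3. Kernels of the Functional

Put $\varpi(\tau)=\mathfrak m([-r,\tau])$. Let $\mathcal W$ be the space of functions

$$f(\tau)=\int_{[-r,\tau]}f'\,\mathrm d\mathfrak m,\qquad f'\in L^2(\mathfrak m).$$

Primes denote these densities, and dots denote ordinary derivatives. Note that $|f|^2\le\varpi\|f'\|_{\mathfrak m}^2$. For continuous $x$, Fubini's theorem gives $\int fx_t\,\mathrm d\tau=\int f'(\theta)\big(\int_{t+\theta}^tx\big)\mathrm d\mathfrak m(\theta)$. Hence

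$$\frac{\mathrm d}{\mathrm dt}\int fx_t\,\mathrm d\tau=f(0)x(t)-\int f'x_t\,\mathrm d\mathfrak m.\tag{4}$$

We call $\boldsymbol f\in\mathcal W^d$ *admissible* if its entries are linearly independent in $L^2(\mathrm d\tau)$. Then $\mathfrak F=\int\varpi^{-1}\boldsymbol f\boldsymbol f^\top\mathrm d\tau$ is finite and positive definite.

For a real monic polynomial $\chi$ of degree $\ell\ge1$, let $\mathcal F_\chi$ be the span of the functions

$$\varpi\phi,\qquad(\phi*g_i)(\tau)=\int_{[-r,\tau]}\phi(\tau-\theta)g_i(\theta)\,\mathrm d\mathfrak m(\theta),\quad1\le i\le\kappa,\tag{5}$$

where $\phi$ ranges over the real solutions of $\chi(-\mathrm d/\mathrm dt)\phi=0$. By Fubini's theorem these functions lie in $\mathcal W$, and

$$(\varpi\phi)'=\phi+\lambda\varpi\dot\phi,\qquad(\phi*g_i)'=\phi(0)g_i+\lambda\,(\dot\phi*g_i).\tag{6}$$

Let $\boldsymbol f_\chi$ list a maximal subset of $\mathcal F_\chi$ that is independent in $L^2(\mathrm d\tau)$. It is admissible, with $d\le(\kappa+1)\ell$.

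## 3. Problem Formulation via KSD

### 3.1. Open-Loop System

We study

$$\begin{aligned}\dot x(t)&=\int\mathrm d\mathsf A(\tau)\,x(t+\tau)+\int\mathrm d\mathsf B_1(\tau)\,u(t+\tau)+D_1w(t),\\ z(t)&=\int\mathrm d\mathsf C(\tau)\,x(t+\tau)+\int\mathrm d\mathsf B_2(\tau)\,u(t+\tau)+D_2w(t)\end{aligned}\tag{7}$$

for almost all $t\ge0$, with $x\in\mathbb R^n$, $u\in\mathbb R^p$, $w\in\mathbb R^q$ and $z\in\mathbb R^m$. The initial function is continuous and $w$ is locally square-integrable. The four kernels are arbitrary finite matrix-valued measures. This is the model [5, (14)–(15)] without the restriction [5, (16)–(17)].

### 3.2. Closed-Loop System

Fix a reference measure for the four kernels and apply Proposition 1, so that $\kappa\le(n+m)(n+p)$. With $u=Kx$ we obtain

$$\dot x=A_Ky+D_1w,\qquad z=C_Ky+D_2w,\qquad y(t)=\int\boldsymbol g\otimes x_t\,\mathrm d\mathfrak m,\tag{8}$$

where $A_K=\widehat A+\widehat B_1(I_\kappa\otimes K)$ and $C_K=\widehat C+\widehat B_2(I_\kappa\otimes K)$. For the measure (2),

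$$\|A_K\|\le\sqrt{10}\,(\operatorname{Var}\mathsf A+\|K\|\operatorname{Var}\mathsf B_1),\qquad\|C_K\|\le\sqrt{10}\,(\operatorname{Var}\mathsf C+\|K\|\operatorname{Var}\mathsf B_2).\tag{9}$$

Define $\Gamma(s)=\big(\int\boldsymbol g\,\mathrm e^{s\tau}\mathrm d\mathfrak m\big)\otimes I_n$. Bessel's inequality gives $\|\Gamma(s)\|\le\max\{1,\mathrm e^{-r\operatorname{Re}s}\}$.

## 4. Dissipative State Feedback Design

### 4.1. Stability and Strict Dissipativity

We use the supply rate of [5],

$$\mathsf s(z,w)=z^\top J_0z+2z^\top J_2w+w^\top J_3w,\qquad J_0=\widetilde J^\top J_1^{-1}\widetilde J,\quad J_1\prec0,\quad J_3\in\mathbb S^q.\tag{10}$$

**Definition 1.** A gain $K$ *solves the DSFC problem* if (8) is exponentially stable for $w=0$ and there is $\varepsilon>0$ such that every solution with zero initial function satisfies

$$\int_0^T\mathsf s(z,w)\,\mathrm dt\ge\varepsilon\int_0^T|w|^2\mathrm dt\qquad\text{for all }T\ge0.\tag{11}$$

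Every gain certified by [5, Theorem 1] has this property, since the inequalities there are strict.

**Lemma 1.** *Let $K$ solve the DSFC problem. Then $\mathrm j\omega I-A_K\Gamma(\mathrm j\omega)$ is invertible for all real $\omega$, and $G(s)=D_2+C_K\Gamma(s)(sI-A_K\Gamma(s))^{-1}D_1$ satisfies $\mathsf s(G(\mathrm j\omega)w,w)\ge\varepsilon|w|^2$ for all $w\in\mathbb C^q$. Moreover,*

$$\Pi:=D_2^\top J_0D_2+\mathsf{Sy}(D_2^\top J_2)+J_3\succ0.\tag{12}$$

*Proof.* Stability excludes imaginary characteristic roots. The response from rest to $\mathrm e^{\mathrm j\omega t}w$ differs from the steady state by a decaying free solution. Apply (11) to its real and imaginary parts, add, divide by $T$ and let $T\to\infty$. Letting $\omega\to\infty$ then gives (12). ∎

Condition (12) does not involve $K$, and we assume it from now on. Set

$$S=C_K^\top(J_0D_2+J_2),\quad\bar A=A_K-D_1\Pi^{-1}S^\top,\quad X=D_1\Pi^{-1}D_1^\top,\quad Y=S\Pi^{-1}S^\top-C_K^\top J_0C_K.$$

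Define the bandwidth and the Hamiltonian characteristic matrix by

$$\Omega=\Omega(K)=\max\big\{1/r,\ \|\bar A\|,\ \sqrt{\|X\|\,\|Y\|}\big\},\tag{13}$$

$$H(s)=\begin{bmatrix}sI-\bar A\Gamma(s)&-X\\ \Gamma(-s)^\top Y\Gamma(s)&sI+\Gamma(-s)^\top\bar A^\top\end{bmatrix}.\tag{14}$$

Let $\mu_1,\dots,\mu_N$ be the zeros of $\det H$, with multiplicity, that satisfy $\operatorname{Re}\mu<0$ and $|\mu^2+72\Omega^2|\le144\Omega^2$. Lemma 4 shows that $N\le100\,nr\Omega$. For an integer $\ell\ge100\,nr\Omega$ we can thus define the real polynomial

$$\chi_K(s)=s^{\ell-N}\prod_{k=1}^N(s-\mu_k).\tag{15}$$

### 4.2. Main Results

For admissible $\boldsymbol f$, consider the KF

$$\mathsf v(\psi)=\eta^\top P\eta+\int\varpi\,\psi^\top R\psi\,\mathrm d\tau,\qquad\eta=\begin{bmatrix}\psi(0)\\ \int\boldsymbol f\otimes\psi\,\mathrm d\tau\end{bmatrix}.\tag{16}$$

Let $\boldsymbol h\in L^2(\mathfrak m;\mathbb R^\varkappa)$ list an orthonormal basis of the span of $\mathbf 1_{\{0\}}$ and the entries of $\boldsymbol g,\lambda\boldsymbol f,\boldsymbol f'$. Thus $\varkappa\le1+\kappa+2d$. Define constant matrices by

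$$\mathbf 1_{\{0\}}/\mathfrak m(\{0\})=T_0\boldsymbol h,\qquad\boldsymbol g=T_1\boldsymbol h,\qquad\lambda\boldsymbol f=T_2\boldsymbol h,\qquad\boldsymbol f'=M\boldsymbol h,$$

and put

$$\mathbf E=\begin{bmatrix}T_0\otimes I_n&0\\T_2\otimes I_n&0\end{bmatrix},\qquad\mathbf A=\begin{bmatrix}A_K(T_1\otimes I_n)&D_1\\(\boldsymbol f(0)T_0-M)\otimes I_n&0\end{bmatrix},\qquad\Sigma=\begin{bmatrix}C_K(T_1\otimes I_n)&D_2\end{bmatrix},$$

$$\Psi=\mathsf{Sy}\Big(\mathbf E^\top P\mathbf A-\begin{bmatrix}0\\J_2^\top\end{bmatrix}\Sigma\Big)+\Big(\big[(T_0^\top T_0-I_\varkappa)\otimes R\big]\oplus(-J_3)\Big).$$

Our conditions on $P\in\mathbb S^{n(d+1)}$ and $R\in\mathbb S^n$ are

$$R\succ0,\qquad P+\big(0_n\oplus(\mathfrak F^{-1}\otimes R)\big)\succ0,\tag{17a}$$

$$\begin{bmatrix}\Psi&\Sigma^\top\widetilde J^\top\\ \widetilde J\Sigma&J_1\end{bmatrix}\prec0.\tag{17b}$$

**Theorem 1.** *Consider (7) with a reference measure and a supply rate (10) satisfying (12). Let $K\in\mathbb R^{p\times n}$, and let $\ell$ be any integer with*

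$$\ell\ge100\,n\,r\,\Omega(K).\tag{18}$$

*The following are equivalent.*

1. *$K$ solves the DSFC problem.*
2. *The inequalities (17) are feasible for some admissible $\boldsymbol f$.*
3. *The inequalities (17) are feasible for $\boldsymbol f=\boldsymbol f_{\chi_K}$, which has $d\le(\kappa+1)\ell$ entries, with $R$ a multiple of $I_n$.*

The proof is in Appendix C.

**Remark 1.** By (9) and (13), the required order is bounded in terms of the dimensions, $r$, the total variations of the kernels, $\|K\|$, $D_1$, $D_2$ and the supply rate. It depends on the margin at infinite frequency through $\Pi^{-1}$. It involves neither the decay rate, nor $\varepsilon$ in (11), nor the number or position of the delays.

**Corollary 1.** *Let $\mathsf s=\gamma|w|^2-\gamma^{-1}|z|^2$, that is, $J_1=-\gamma I$, $\widetilde J=I$, $J_2=0$, $J_3=\gamma I$. Let $\mathcal K$ be a nonempty bounded set of gains, and let $\gamma^\star$ be the infimum of the closed-loop $L^2$ gain over stabilizing $K\in\mathcal K$. Fix $\gamma_0>\|D_2\|$ and an integer*

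$$\ell\ge100\,n\max\Big\{1,\ r\sup_{K\in\mathcal K}\Big(\|A_K\|+\frac{\|D_1\|\,\|C_K\|}{\gamma_0-\|D_2\|}\Big)\Big\}.$$

*Then the infimum of $\gamma\ge\gamma_0$ over $K\in\mathcal K$, real monic $\chi$ of degree $\ell$, and $P,R$ satisfying (17) with $\boldsymbol f=\boldsymbol f_\chi$ equals $\max\{\gamma_0,\gamma^\star\}$.*

*Proof.* Put $\beta=\|D_2\|$ and $c=\gamma/(\gamma^2-\beta^2)\le1/(\gamma_0-\beta)$. Then $\|\Pi^{-1}\|=c$ and $\|S\|\le\|C_K\|\beta/\gamma$. It follows that

$$\|\bar A\|\le\|A_K\|+c\|D_1\|\|C_K\|,\qquad\|X\|\le c\|D_1\|^2,\qquad\|Y\|\le c\|C_K\|^2.$$

Hence (18) holds for all $K\in\mathcal K$ and $\gamma\ge\gamma_0$. A stabilizing gain satisfies (11) exactly when its $L^2$ gain is below $\gamma$. Now apply Theorem 1. ∎

**Remark 2.** For given $K$, statement 3 is a single LMI problem. For given $\boldsymbol f$, (17) is bilinear in $(P,K)$, as in [5]. The program in Corollary 1 also has the $\ell$ coefficients of $\chi$ as variables and is nonconvex. We make no claim about the cost of solving it globally.

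## 5. A Variant DSFC Problem: Controller Delays with Input Delays

Let $\mathsf N$ be a given finite $k\times n$ matrix-valued measure on $[-r_c,0]$, and consider

$$u(t)=K\int_{[-r_c,0]}\mathrm d\mathsf N(\tau)\,x(t+\tau),\qquad K\in\mathbb R^{p\times k}.\tag{19}$$

This covers the controllers [5, (48)–(49)], as well as static feedback from delayed measurements of the state. The input delays in (7) are retained.

**Theorem 2.** *The closed loop (7), (19) has the form (8) on $[-r-r_c,0]$, with $\mathfrak m$ and $\boldsymbol g$ independent of $K$, with $\kappa\le n(n+m)(1+pk)$, and with $A_K,C_K$ affine in $K$. Under (10) and (12), Theorem 1 and Corollary 1 hold for it with $r$ replaced by $r+r_c$.*

*Proof.* The closed-loop kernels are $\mathsf A+\mathsf B_1*(K\mathsf N)$ and $\mathsf C+\mathsf B_2*(K\mathsf N)$, where $*$ is convolution of measures. Apply Proposition 1 to $\mathsf A$, $\mathsf C$ and the measures $\mathsf B_i*(E\mathsf N)$, where $E$ runs over the $pk$ matrix units. The proofs of Theorem 1 and Corollary 1 use only the form (8). ∎

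## 6. Examples and Lower Bounds

Consider the larger class of functionals

$$\mathsf v(\psi)=\eta^\top P\eta+\int\psi^\top(\tau)W(\tau)\psi(\tau)\,\mathrm d\tau,\tag{20}$$

with $\eta$ as in (16), any $\boldsymbol f\in L^1(\mathcal J;\mathbb R^d)$, any symmetric $P$ and any $W\in L^1(\mathcal J;\mathbb S^n)$. We call (20) a *storage functional* if $\mathsf v(x_T)-\mathsf v(x_0)\le\int_0^T\mathsf s\,\mathrm dt$ along all solutions.

Take $r=3$, $\mathsf s=2z^\top w$, an integer $L\ge2$ and $\omega_0=2\pi L$. Let $\Lambda(t)=\omega_0/2$ when $\big||t|-1\big|\le1/\omega_0$, and $\Lambda(t)=0$ otherwise. Its Fourier transform is

$$\widehat\Lambda(\omega)=2\cos\omega\,\operatorname{sinc}(\omega/\omega_0),\qquad\operatorname{sinc}t=\frac{\sin t}t.$$

For $\alpha\in[1,2]$ define

$$\varphi_\alpha=(\alpha^2\Lambda*\Lambda-2\alpha\Lambda)\mathbf 1_{[0,\infty)},\qquad\mathsf c_\alpha=\varphi_\alpha\,\mathrm d\theta+\omega_0^{-1}\mathrm d\varphi_\alpha.$$

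Here $\Lambda*\Lambda$ is the ordinary convolution and $\mathrm d\varphi_\alpha$ is the distributional derivative on $\mathbb R$. For distinct $\alpha_1,\dots,\alpha_n\in[1,2]$ and $0<\varepsilon\le1$, consider

$$\dot x=-\omega_0x+\omega_0w,\qquad z_i(t)=\int_{[0,3]}x_i(t-\theta)\,\mathrm d\mathsf c_{\alpha_i}(\theta)+\frac{1+\varepsilon}2w_i(t).\tag{21}$$

This system belongs to the class of [5], with zero control kernels. Its kernels have no mass in $\mathcal I=(-7/4,-5/4)$. Hence $W$ is affine on $\mathcal I$ both for (16) with the measure (2), and for the functional [5, (C.1a)] partitioned at the pointwise delays of (21). In the latter case $d=\sum_id_i$.

**Theorem 3.** *System (21) is exponentially stable and satisfies (11). For the measure (2), it has $\kappa\le3$ and $r\Omega\le1800L$. Moreover:*

1. *Fix $n$, $L$ and the $\alpha_i$. For all sufficiently small $\varepsilon$, every storage functional (20) with $W$ affine on $\mathcal I$ has*
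$$d\ge nL\ge nr\Omega/1800.$$
*If $n=1$, this holds with no restriction on $W$.*
2. *Let $n=1$ and $L=2$. For every fixed $\boldsymbol f$, of any length, there are $\alpha_1$ and $\varepsilon$ for which no functional (20) with this $\boldsymbol f$ and with $W$ affine on $\mathcal I$ is a storage functional.*

The proof is in Appendix D. For these systems Theorem 1 gives a certificate with $d\le4\lceil100\,nr\Omega\rceil$, so part 1 matches it up to an absolute constant. Part 2 shows that no fixed Legendre order is exact on this family, although the norms of its data are uniformly bounded.

## 7. Conclusion and Remarks

For arbitrary finite delay measures and supply rates (10), exponential stability with strict dissipativity is equivalent to a Krasovskiĭ matrix inequality of a priori bounded order. The bound comes from adapting the kernels to finitely many Hamiltonian zeros. We have not optimized the constant 100 or carried out numerical experiments, and we do not know whether the factor $\kappa+1$ is necessary.

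## Appendix A. A Kalman-Yakubovich-Popov Lemma

The following version of the lemma is standard. We include Rantzer's argument [18], since we need it without rank or spectral assumptions.

**Lemma 2.** *Let $\mathbf E,\mathbf A$ be real matrices of equal size and let $\Theta$ be real symmetric. Suppose $\vartheta^*\Theta\vartheta<0$ for every complex $\vartheta\ne0$ such that either $\mathbf E\vartheta=0$, or $\mathbf A\vartheta=\mathrm j\omega\mathbf E\vartheta$ for some real $\omega$. Then $\Theta+\mathsf{Sy}(\mathbf E^\top P\mathbf A)\prec0$ for some real symmetric $P$.*

*Proof.* Otherwise, separation gives a real $Z=VV^\top\ne0$ with $\operatorname{tr}(\Theta Z)\ge0$ and $\mathsf{Sy}(\mathbf AZ\mathbf E^\top)=0$. The rows of $(\mathbf A+\mathbf E)V$ and $(\mathbf A-\mathbf E)V$ then have the same Gram matrix. Hence $(\mathbf A+\mathbf E)V=(\mathbf A-\mathbf E)VU$ for an orthogonal $U$.

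Let $u_k$ be an orthonormal eigenbasis of $U$ with eigenvalues $\beta_k$, and put $\vartheta_k=Vu_k$. Then $(1-\beta_k)\mathbf A\vartheta_k=-(1+\beta_k)\mathbf E\vartheta_k$ with $|\beta_k|=1$, so the hypothesis applies to each nonzero $\vartheta_k$. Thus $\operatorname{tr}(\Theta Z)=\sum_k\vartheta_k^*\Theta\vartheta_k<0$, a contradiction. ∎

## Appendix B. Two Estimates

For a real monic $\chi$ of degree $\ell\ge1$ with all roots in $|s|\le15\Omega$, define

$$\delta_\chi(\omega)=3\,\mathrm e^{15r\Omega}\frac{r^\ell}{(\ell-1)!}|\chi(\mathrm j\omega)|,\qquad\hat\delta_\chi=\min\{1,\delta_\chi\}.$$

**Lemma 3.** *Let $\chi$ be as above and $s=\mathrm j\omega$. Suppose $\tilde\psi\in L^2(\mathfrak m;\mathbb C^n)$ satisfies*

$$\int(f'+s\lambda f)\tilde\psi\,\mathrm d\mathfrak m=0\qquad\text{for all }f\in\mathcal F_\chi.\tag{B.1}$$

*Then $a=\int\mathrm e^{-s\tau}\tilde\psi\,\mathrm d\mathfrak m$ and $b=\int\boldsymbol g\otimes\tilde\psi\,\mathrm d\mathfrak m$ satisfy $|a|,|b|\le\hat\delta_\chi(\omega)\|\tilde\psi\|_{\mathfrak m}$.*

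*Proof.* The bound $\|\tilde\psi\|_{\mathfrak m}$ follows from the Cauchy-Schwarz and Bessel inequalities. Write $\delta=\delta_\chi(\omega)$.

Let $\phi(t)$ be the value at $s$ of the Hermite interpolation polynomial of $\zeta\mapsto\mathrm e^{-\zeta t}$ at the roots of $\chi$. Then $\phi(0)=1$ and $\chi(-\mathrm d/\mathrm dt)\phi=0$. Let $E_0(t)$ be the divided difference of $\zeta\mapsto\mathrm e^{-\zeta t}$ at these $\ell$ roots, and let $E_1(t)$ be the divided difference at the roots and $s$.

The divided difference of $(s-\zeta)\mathrm e^{-\zeta t}$ at the roots and $s$ equals $-E_0(t)$, so $\dot E_1+sE_1=-E_0$. With the interpolation remainder formula, this gives

$$\phi(t)=\mathrm e^{-st}-\chi(s)E_1(t),\qquad\dot\phi+s\phi=\chi(s)E_0.$$

The Hermite-Genocchi formula bounds a divided difference at $k+1$ nodes by $1/k!$ times the maximum modulus of the $k$th derivative on their convex hull. Hence, for $|t|\le r$,

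$$|\chi(s)E_0(t)|\le\frac\delta{3r},\qquad|\chi(s)E_1(t)|\le\frac\delta3.$$

By linearity, (B.1) applies to the complex functions $\varpi\phi$ and $\phi*g_i$. Using (6) and Fubini's theorem, we obtain

$$a=\chi(s)\int E_1\tilde\psi\,\mathrm d\mathfrak m-\chi(s)\int\varpi E_0\tilde\psi\,\mathrm d\tau,$$

$$b=-\int\boldsymbol g(\theta)\otimes\Big(\chi(s)\int_\theta^0E_0(\tau-\theta)\tilde\psi(\tau)\,\mathrm d\tau\Big)\mathrm d\mathfrak m(\theta).$$

Since $\int|\tilde\psi|\,\mathrm d\tau\le2r\|\tilde\psi\|_{\mathfrak m}$, the first identity gives $|a|\le\delta\|\tilde\psi\|_{\mathfrak m}$. The inner bracket in the second has norm at most $\frac23\delta\|\tilde\psi\|_{\mathfrak m}$, and Bessel's inequality gives the same bound for $|b|$. ∎

Multiplying $\mathsf s$ by $c>0$ replaces $(X,Y)$ by $(X/c,cY)$. It preserves $\bar A$, $\Omega$, $\det H$ and Definition 1. It also preserves feasibility of (17), with $(P,R)$ multiplied by $c$, as the Schur complement of (17b) shows. By (13), we may therefore assume here and in Appendix C that

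$$\|\bar A\|,\ \|X\|,\ \|Y\|\le\Omega.\tag{B.2}$$

**Lemma 4.** *We have $N\le100\,nr\Omega$ and $|\mu_k|\le15\Omega$. If (18) holds and $\det H$ has no imaginary zero, then*

$$10\,\Omega\,\|H(\mathrm j\omega)^{-1}\|\,\hat\delta_{\chi_K}(\omega)^2<1\qquad\text{for all }\omega\in\mathbb R.\tag{B.3}$$

*Proof.* The bound on $\mu_k$ follows from $|\mu_k|^2\le216\Omega^2$. Put $\varrho=r\Omega\ge1$. Splitting $H(s)-sI$ into its diagonal and off-diagonal blocks gives

$$\|H(s)-sI\|\le2\Omega\,\mathrm e^{r|\operatorname{Re}s|}.\tag{B.4}$$

This proves (B.3) for $|\omega|>12\Omega$, since $\hat\delta_{\chi_K}\le1$.

*Counting zeros.* With $\mathbb J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$ we have $\mathbb JH(s)\mathbb J=H(-s)^\top$, so $\det H$ is even. Hence

$$\Phi(\zeta)=\det\big(H(s)/\Omega\big),\qquad s^2=\Omega^2(216\zeta-72),$$

defines an entire function of $\zeta$. If $|\zeta|\le1$, then $|s|\le17\Omega$. By (B.4), on this disc

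$$|\Phi(\zeta)|\le\mathcal M:=(19\,\mathrm e^{17\varrho})^{2n},\qquad|\Phi(0)|\ge(\sqrt{72}-2)^{2n}\ge\mathcal M\mathrm e^{-37n\varrho}.$$

By Jensen's formula, $\Phi$ has at most $37n\varrho/\log(3/2)<100n\varrho$ zeros in $|\zeta|\le2/3$. The map $s\mapsto\zeta$ is conformal and injective on $\operatorname{Re}s<0$, and it sends the $\mu_k$ into this disc. This proves the bound on $N$.

*A lower bound on $\Phi$.* Assume now that there is no imaginary zero. Then the images $\zeta_k$ of the $\mu_k$ are all the zeros of $\Phi$ in $|\zeta|\le2/3$. Write

$$\Phi(\zeta)=\mathcal M\,\Phi_0(\zeta)\prod_{k=1}^N\frac{\zeta-\zeta_k}{1-\bar\zeta_k\zeta}.$$

Then $|\Phi_0|\le1$ on the unit disc, $|\Phi_0(0)|\ge\mathrm e^{-37n\varrho}$, and $\Phi_0$ has no zero in $|\zeta|\le2/3$. Harnack's inequality for $-\log|\Phi_0|$ gives $|\Phi_0|\ge\mathrm e^{-111n\varrho}$ on $|\zeta|\le1/3$.

Let $s=\mathrm j\omega$ with $|\omega|\le12\Omega$, so that $|\zeta|\le1/3$. Then

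$$\Big|\frac{\zeta-\zeta_k}{1-\bar\zeta_k\zeta}\Big|\ge\frac9{11}\cdot\frac{|s^2-\mu_k^2|}{216\Omega^2}\ge\frac{|s^2-\mu_k^2|}{(17\Omega)^2}.$$

The list of the $\mu_k$ is closed under conjugation, so $\prod_k|s^2-\mu_k^2|=\prod_k|s-\mu_k|^2$. Since also $|s|\le17\Omega$,

$$|\Phi(\zeta)|\ge\mathcal M\,\mathrm e^{-111n\varrho}\,\frac{|\chi_K(s)|^2}{(17\Omega)^{2\ell}}.$$

*Conclusion.* By (B.4), $\Omega\|H(s)^{-1}\|\le14^{2n-1}/|\Phi(\zeta)|$. Also $14^{2n-1}\mathrm e^{30\varrho}\le\mathcal M$ and $\ell!\ge(\ell/\mathrm e)^\ell$. The left side of (B.3) is therefore at most

$$90\,\ell^2\,\mathrm e^{111n\varrho}\Big(\frac{17\mathrm e\varrho}\ell\Big)^{2\ell}\le90\,\ell^2\,\mathrm e^{1.11\ell-1.5\ell}<1.$$

Here we used $\ell\ge100n\varrho\ge100$ and $0.17\,\mathrm e<\mathrm e^{-3/4}$. ∎

## Appendix C. Proof of Theorem 1

Statement 3 implies statement 2. It remains to prove $2\Rightarrow1$ and $1\Rightarrow3$.

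Let $\Theta$ be the value of $\Psi-\Sigma^\top J_0\Sigma$ at $P=0$. By the Schur complement, (17b) is equivalent to

$$\Theta+\mathsf{Sy}(\mathbf E^\top P\mathbf A)\prec0.\tag{C.1}$$

### Part I: Sufficiency

Along a solution put $\xi=\int\boldsymbol h\otimes x_t\,\mathrm d\mathfrak m$ and $\vartheta=(\xi,w)$. Then $\eta=\mathbf E\vartheta$ and $z=\Sigma\vartheta$, and (4) gives $\dot\eta=\mathbf A\vartheta$.

By (4) with $f=\varpi$, the integral term of (16) has derivative $x(t)^\top Rx(t)-\int x_t^\top Rx_t\,\mathrm d\mathfrak m$. For $R\succ0$, Bessel's inequality bounds this above by $\xi^\top[(T_0^\top T_0-I)\otimes R]\xi$. Thus $R\succ0$ and (C.1) imply

$$\frac{\mathrm d}{\mathrm dt}\mathsf v(x_t)\le\mathsf s(z,w)-c|\vartheta|^2\tag{C.2}$$

almost everywhere, for some $c>0$.

The entries of $\boldsymbol f/\varpi$ have Gram matrix $\mathfrak F$ in $L^2(\varpi\,\mathrm d\tau)$. With $\mathfrak z=\int\boldsymbol f\otimes\psi\,\mathrm d\tau$, Bessel's inequality in that space gives

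$$\int\varpi\,\psi^\top R\psi\,\mathrm d\tau\ge\mathfrak z^\top(\mathfrak F^{-1}\otimes R)\mathfrak z.\tag{C.3}$$

For any prescribed $\mathfrak z$, equality is attained at $\psi=\varpi^{-1}(\boldsymbol f^\top\mathfrak F^{-1}\otimes I_n)\mathfrak z$.

By (17a) and (C.3), $\mathsf v(\psi)$ lies between positive multiples of $|\psi(0)|^2$ and $\sup|\psi|^2$. For $w=0$ we have $\mathsf s\le0$, and $x(t)=(T_0\otimes I_n)\xi$. Hence (C.2) and the Krasovskiĭ theorem [1, Chapter 5, Theorem 2.1] give uniform asymptotic stability, which is exponential by linearity. Integrating (C.2) from rest gives (11).

### Part II: Necessity of (17b)

Let $K$ solve the DSFC problem and assume (B.2). Take $\boldsymbol f=\boldsymbol f_{\chi_K}$ and $R=2\Omega I_n$. Put

$$\bar D=D_1\Pi^{-1/2},\qquad v=\Pi^{1/2}w+\Pi^{-1/2}S^\top y.$$

Then $X=\bar D\bar D^\top$, and for all complex $y,w$,

$$A_Ky+D_1w=\bar Ay+\bar Dv,\qquad\mathsf s(C_Ky+D_2w,w)=|v|^2-y^*Yy.\tag{C.4}$$

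*Step 1: $H$ is invertible on the imaginary axis.* Fix $s=\mathrm j\omega$ and write $\Gamma=\Gamma(s)$ and $\Delta=sI-\bar A\Gamma$. Then

$$H=\begin{bmatrix}\Delta&-X\\ \Gamma^*Y\Gamma&-\Delta^*\end{bmatrix}.$$

Let $\mathcal N(x,v)=|v|^2-x^*\Gamma^*Y\Gamma x$. We claim that

$$\mathcal N(x,v)>0\quad\text{whenever }\Delta x=\bar Dv\text{ and }(x,v)\ne0.\tag{C.5}$$

Indeed, take $y=\Gamma x$ and the corresponding $w$. By (C.4), $(sI-A_K\Gamma)x=D_1w$. If $w=0$, Lemma 1 gives $x=0$ and hence $v=0$. Otherwise it gives $\mathcal N(x,v)=\mathsf s(G(s)w,w)>0$.

If $H(x_0,\mathfrak p)=(c_1,c_2)$ and $v_0=\bar D^\top\mathfrak p$, the two block rows give

$$\Delta x_0-\bar Dv_0=c_1,\qquad\mathcal N(x_0,v_0)=-\operatorname{Re}(\mathfrak p^*c_1+x_0^*c_2).\tag{C.6}$$

For $c_1=c_2=0$, (C.5) forces $x_0=0$ and $D_1^\top\mathfrak p=0$. The second block row then gives $\mathfrak p^*(sI-A_K\Gamma)=\mathfrak p^*\Delta=0$, so $\mathfrak p=0$. Thus $H$ is invertible, and (B.3) holds.

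*Step 2: reduction to Lemma 2.* For complex $\vartheta=(\xi,w)\ne0$ define

$$\psi=(\boldsymbol h^\top\otimes I_n)\xi,\qquad x=\psi(0),\qquad y=\int\boldsymbol g\otimes\psi\,\mathrm d\mathfrak m.$$

The value $\psi(0)$ is well defined because $\mathfrak m$ has an atom at $0$. We have $\|\psi\|_{\mathfrak m}=|\xi|$ and $(\psi,v)\ne0$. By (C.4),

$$\mathcal Q:=-\vartheta^*\Theta\vartheta=|v|^2-y^*Yy+2\Omega\big(\|\psi\|_{\mathfrak m}^2-|x|^2\big).$$

We must show that $\mathcal Q>0$ in both cases of Lemma 2. If $\mathbf E\vartheta=0$, then $x=0$ and $\mathcal Q\ge|v|^2+\Omega\|\psi\|_{\mathfrak m}^2>0$.

Now suppose $\mathbf A\vartheta=s\mathbf E\vartheta$ with $s=\mathrm j\omega$. This means

$$sx=\bar Ay+\bar Dv,\qquad\int(f'+s\lambda f)\psi\,\mathrm d\mathfrak m=f(0)x\tag{C.7}$$

for every entry $f$ of $\boldsymbol f$. An element of $\mathcal W$ that vanishes Lebesgue-almost everywhere is a multiple of $\mathbf 1_{\{0\}}$, by right-continuity. It satisfies the second identity because $x=\psi(0)$. That identity therefore holds for all $f\in\mathcal F_{\chi_K}$.

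By (4), the function $\mathrm e^{s\tau}x$ satisfies the same identity. Hence $\tilde\psi=\psi-\mathrm e^{s\tau}x$ satisfies (B.1). With $a,b$ from Lemma 3,

$$y=\Gamma x+b,\qquad\|\psi\|_{\mathfrak m}^2-|x|^2=\|\tilde\psi\|_{\mathfrak m}^2+2\operatorname{Re}(x^*a).$$

Setting $c_1=\bar Ab$ and $c_2=2\Omega a-\Gamma^*Yb$, we obtain

$$\Delta x-\bar Dv=c_1,\qquad\mathcal Q=\mathcal N(x,v)+2\operatorname{Re}(x^*c_2)-b^*Yb+2\Omega\|\tilde\psi\|_{\mathfrak m}^2.\tag{C.8}$$

*Step 3: completing the square.* If $\tilde\psi=0$, then $(x,v)\ne0$ and (C.5) gives $\mathcal Q>0$. Otherwise put

$$(x_0,\mathfrak p)=H^{-1}(c_1,c_2),\qquad v_0=\bar D^\top\mathfrak p,\qquad(x_1,v_1)=(x-x_0,\,v-v_0).$$

Then $\Delta x_1=\bar Dv_1$, and the cross term vanishes:

$$v_1^*v_0+x_1^*(c_2-\Gamma^*Y\Gamma x_0)=(\bar Dv_1-\Delta x_1)^*\mathfrak p=0.$$

By (C.5) and (C.6),

$$\mathcal N(x,v)+2\operatorname{Re}(x^*c_2)=\mathcal N(x_1,v_1)+\operatorname{Re}(x_0^*c_2-\mathfrak p^*c_1)\ge-\|H^{-1}\|\big(|c_1|^2+|c_2|^2\big).$$

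Write $\hat\delta=\hat\delta_{\chi_K}(\omega)$. Lemma 3 and (B.2) give

$$|c_1|\le\Omega\hat\delta\|\tilde\psi\|_{\mathfrak m},\qquad|c_2|\le3\Omega\hat\delta\|\tilde\psi\|_{\mathfrak m},\qquad b^*Yb\le\Omega\|\tilde\psi\|_{\mathfrak m}^2.$$

Substituting into (C.8) and using (B.3),

$$\mathcal Q\ge\Omega\|\tilde\psi\|_{\mathfrak m}^2\big(1-10\,\Omega\|H^{-1}\|\hat\delta^2\big)>0.$$

Lemma 2 now supplies $P$ satisfying (C.1).

### Part III: Necessity of (17a)

The derivation of (C.2) used only (C.1) and $R\succ0$, so it applies to this $P$. Consider the solution with $w=0$ and continuous initial function $\psi$. It decays exponentially, and hence

$$\mathsf v(\psi)\ge c\int_0^\infty|\vartheta|^2\mathrm dt,\qquad|\eta(0)|^2=-2\int_0^\infty\eta^\top\dot\eta\,\mathrm dt\le2\|\mathbf E\|\|\mathbf A\|\int_0^\infty|\vartheta|^2\mathrm dt.$$

Thus $\mathsf v(\psi)\ge c'|\eta|^2$ for all continuous $\psi$, with some $c'>0$.

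The pairs $(\psi(0),\psi)$ with $\psi$ continuous are dense in $\mathbb R^n\times L^2(\varpi\,\mathrm d\tau;\mathbb R^n)$. Both sides are continuous on this space, so the inequality holds throughout it. Taking an arbitrary first component and the extremal function of (C.3) gives

$$P+\big(0_n\oplus(\mathfrak F^{-1}\otimes R)\big)\succeq c'I.$$

This is (17a). ∎

## Appendix D. Proof of Theorem 3

*Properties of (21).* Stability is immediate. The transfer matrix is diagonal, and its $i$th entry $G_i$ is $(1+\varepsilon)/2$ plus the Laplace transform of $\varphi_{\alpha_i}$. Hence

$$2\operatorname{Re}G_i(\mathrm j\omega)=\varepsilon+\big(1-\alpha_i\widehat\Lambda(\omega)\big)^2.\tag{D.1}$$

Parseval's identity, applied to inputs truncated at $T$, gives (11).

The function $\Lambda*\Lambda$ consists of triangles of half-width $2/\omega_0$ centered at $-2,0,2$, with masses $1,2,1$. Therefore $\mathsf c_\alpha=\alpha\mathsf c^{(1)}+\alpha^2\mathsf c^{(2)}$, where $\operatorname{Var}\mathsf c^{(1)}\le4$ and $\operatorname{Var}\mathsf c^{(2)}\le5$, and neither measure has mass in $[5/4,7/4]$. Thus $\kappa\le3$ and $\operatorname{Var}\mathsf C\le28$. Since $\Pi=(1+\varepsilon)I$, $S=C_K^\top$ and $D_1=\omega_0I$, (9) gives $r\Omega\le3\cdot29\sqrt{10}\,\omega_0<1800L$.

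*Critical frequencies.* For $l=0,\dots,L-1$ we have $\widehat\Lambda(2\pi l)\ge2\sin1>1$ and $\widehat\Lambda(2\pi l+\pi/2)=0$. So for each $i$ and $l$ we can choose $\omega\in(2\pi l,\,2\pi l+\pi/2)$ with $\alpha_i\widehat\Lambda(\omega)=1$. This gives $nL$ distinct frequencies $\omega_1,\dots,\omega_{nL}$, independent of $\varepsilon$. Let $i(k)$ be the channel of $\omega_k$, and put

$$e_k(\tau)=\mathrm e^{\mathrm j\omega_k\tau},\qquad c_k=-\Big(1+\frac{\omega_k^2}{\omega_0^2}\Big)\alpha_{i(k)}^2\operatorname{sinc}^2\Big(\frac{\omega_k}{\omega_0}\Big)\mathrm e^{-2\mathrm j\omega_k}.$$

Then $\operatorname{Im}c_k>0$, because $\sin2\omega_k>0$.

*A constraint on every storage functional.* Let $\mathbf u_k$ be the $i(k)$th coordinate vector. We claim that, for $\psi\in C_c^\infty(\mathcal I;\mathbb C)$,

$$\mathsf v(e_k\mathbf u_k,\psi\mathbf u_k)=c_k\int\bar e_k\psi\,\mathrm d\tau+O(\sqrt\varepsilon),\tag{D.2}$$

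where the implied constant is independent of $\mathsf v$ and $\varepsilon$.

The Hermitian form $\mathcal D=\int_0^3\mathsf s\,\mathrm dt+\mathsf v(x_0)-\mathsf v(x_3)$ is positive semidefinite on complex trajectories. Extend $\psi$ by zero and consider three trajectories.

- For $x=e_k(t)\mathbf u_k$ and $w=(1+\mathrm j\omega_k/\omega_0)x$, (D.1) gives $\mathcal D\le6\varepsilon$.
- For $x=\psi(t)\mathbf u_k$ and $w=0$, we have $x_3=0$ and $\mathcal D=\mathsf v(\psi\mathbf u_k)$.
- The trajectory $x=\psi(t-3)\mathbf u_k$, $w=x+\dot x/\omega_0$ leads from rest to $\psi\mathbf u_k$. Its supply bounds $\mathsf v(\psi\mathbf u_k)$ above, uniformly in $\mathsf v$ and $\varepsilon\le1$.

By Cauchy-Schwarz, the pairing of the first two trajectories under $\mathcal D$ is $O(\sqrt\varepsilon)$. Only the triangle centered at $2$ contributes to the output of the second. The pairing therefore equals

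$$\mathsf v(e_k\mathbf u_k,\psi\mathbf u_k)+\Big(1-\frac{\mathrm j\omega_k}{\omega_0}\Big)\Big(\int_{(7/4,3]}\mathrm e^{-\mathrm j\omega_k\theta}\,\mathrm d\mathsf c_{\alpha_{i(k)}}(\theta)\Big)\int\bar e_k\psi\,\mathrm d\tau.$$

The coefficient of the last integral is $-c_k$, which proves (D.2).

*Part 1.* Choose a real $\varsigma\in C_c^\infty(\mathcal I)$ with

$$\int\varsigma\,\bar e_ke_l\,\mathrm d\tau=\delta_{kl},\qquad\int\tau\varsigma\,\bar e_ke_l\,\mathrm d\tau=0\qquad\text{for all }k,l.$$

This is possible because $1$, $\cos\sigma\tau$, $\sin\sigma\tau$ and their products with $\tau$ are linearly independent on $\mathcal I$, as $\sigma$ runs over the distinct positive differences of the $\omega_k$. Define $nL\times nL$ matrices by

$$V_{kl}=\mathsf v(e_k\mathbf u_k,\varsigma e_l\mathbf u_k),\qquad U_{kl}=\int W_{i(k)i(k)}\,\varsigma\,\bar e_ke_l\,\mathrm d\tau.$$

Since $\varsigma(0)=0$, (20) gives $(V-U)_{kl}=\boldsymbol b_k^\top\int\boldsymbol f\varsigma e_l\,\mathrm d\tau$ for vectors $\boldsymbol b_k\in\mathbb C^d$. Hence $\operatorname{rank}(V-U)\le d$.

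The matrix $U$ is real diagonal if $W$ is affine on $\mathcal I$, and it is Hermitian for any $W$ if $n=1$. In both cases (D.2) gives

$$\frac{(V-U)-(V-U)^*}{2\mathrm j}=\operatorname{diag}(\operatorname{Im}c_k)+O(\sqrt\varepsilon).$$

This is positive definite for small $\varepsilon$, uniformly in $\mathsf v$. Then $V-U$ is nonsingular, so $d\ge nL$.

*Part 2.* For distinct $\omega$, the spaces $\operatorname{span}\{\mathrm e^{-\mathrm j\omega\tau},\tau\mathrm e^{-\mathrm j\omega\tau}\}$ of functions on $\mathcal I$ form a direct sum. At most $d$ of them can therefore meet the complex span of the entries of $\boldsymbol f|_{\mathcal I}$ nontrivially. Different values of $\alpha_1$ have different critical frequencies, so we can choose $\alpha_1$ such that $\omega_1$ is not exceptional.

There is then $\psi\in C_c^\infty(\mathcal I;\mathbb C)$ with

$$\int\boldsymbol f\psi\,\mathrm d\tau=0,\qquad\int\tau\bar e_1\psi\,\mathrm d\tau=0,\qquad\int\bar e_1\psi\,\mathrm d\tau=1.$$

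If $W$ is affine on $\mathcal I$, then $\mathsf v(e_1,\psi)=\int W\bar e_1\psi\,\mathrm d\tau$ is real. Since $\operatorname{Im}c_1>0$, this contradicts (D.2) for small $\varepsilon$. ∎
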